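# AN ATTRACTING THREE-STEP CYCLE AND LOWER BOUNDS FOR A SPECTRAL NONMONOTONE MEMORY GRADIENT METHOD IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiobjective nonmonotone memory gradient method of Bai, Chen, Tang and Zhang is implemented with a scaling of Barzilai–Borwein type. We show that, near the minimizer of one objective, the other objectives can lock this scaling into an attracting cycle of three steps. For at least two variables, at least two objectives and an Armijo constant at most $1/40$, we obtain an open set of strongly convex quadratic problems with arbitrarily large condition number $\kappa$. Each has an open set of initial points from which the method never backtracks, yet needs $\Theta(\kappa\log(1/\eta))$ iterations to reduce the criticality measure by a small factor $\eta$. Under a condition on the line search parameters, a second open set gives the same order for every choice of scalings between the two Barzilai–Borwein quotients. On the random two-variable least squares test problem of Bai et al., with their parameters and a uniformly distributed initial point, the expected number of iterations is $\Omega(\log^2(1/\eta))$.

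**Keywords.** Multiobjective optimization; Memory gradient direction; Nonmonotone line search; Barzilai–Borwein stepsize; Lower bound.

## 1. INTRODUCTION

Descent methods for multiobjective optimization seek Pareto critical points without fixing weights in advance. The basic one is the steepest descent method [1], whose direction $v(x)$ vanishes exactly at these points. On strongly convex problems it needs $O(\kappa\log(1/\eta))$ iterations for accuracy $\eta$, where $\kappa$ is the ratio of the largest to the smallest curvature of the objectives [2].

To speed it up, Chen, Yang and Zhao [3] extended the memory gradient method of [4] to several objectives. Bai, Chen, Tang and Zhang [5] added the nonmonotone line search of [6], obtaining the multiobjective nonmonotone memory gradient method (MNMG). They studied its accumulation points and left its convergence rate open. In their experiments, the method becomes much faster when $v(x^k)$ is scaled by
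$$\gamma_k=\frac{\|x^k-x^{k-1}\|}{\|v(x^k)-v(x^{k-1})\|}.\tag{1.1}$$
This is the geometric mean of the two Barzilai–Borwein (BB) quotients [7], which were carried over to several objectives in [8].

For one quadratic objective in two variables, the BB method is R-superlinear apart from exceptional initial data [7, 9]. So is the gradient method with stepsize (1.1), under an assumption on the initial data [10]. The worst-case factor of the scalar BB method on quadratics is $(\kappa-1)/(\kappa+1)$, but the orbit used to attain it is unstable [11, 12]. Li, Jiang and Hong [13] ruled out superlinear convergence on an open set of quadratics in each dimension $n\ge4$, through a computer-assisted attracting orbit of period seven. Dai and Fletcher [14] showed that the projected BB method without line search can cycle. For several objectives, Chen, Tang and Yang [15] showed that imbalanced curvatures slow steepest descent by forcing the line search to shorten its steps. Sampaio [16] transferred scalar oracle lower bounds, which are of order $\sqrt\kappa$ in the strongly convex case.

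In this paper, we prove lower bounds that are of order $\kappa$, hold on open sets, and need only two variables. As in [13], openness comes from an attracting cycle. Ours is created by the second objective: near the minimizer of $f_1$, the direction $v$ is nearly the projection of $-\nabla f_1$ onto a half-space, and this projection resets the scaling every three steps. We obtain the following results.

- With rule (1.1) and an Armijo constant at most $1/40$, the MNMG has the worst-case order of steepest descent on an open set of quadratic problems and initial points. No step is ever shortened, so the mechanism differs from that of [15].
- Under condition (3.3) on the line search, the same order holds on an open set for all scalings between the two BB quotients, even if they are chosen with full knowledge of the problem. This includes the family of stepsizes in [17].
- The cycle occurs in the test problem [5, Example 5.1] with the parameters used there. With a uniformly distributed initial point, it occurs often enough that the expected iteration count is not $O(\log(1/\eta))$.

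Section 2 recalls the method. Section 3 constructs the cycle, and Section 4 derives the convergence rates. Section 5 treats the random test problem, and Section 6 concludes.

## 2. PRELIMINARIES

Let $f=(f_1,\dots,f_m)^\top:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with $n,m\ge2$. Put $e=(1,\dots,1)^\top$, $J(x)=\max_i\|\nabla f_i(x)\|$, and
$$\phi(x,d)=\max_i\langle\nabla f_i(x),d\rangle,\qquad v(x)=\arg\min_d\ \phi(x,d)+\tfrac12\|d\|^2 .$$
By duality [1], $-v(x)=\sum_i\lambda_i\nabla f_i(x)$ is the point of least norm in the convex hull of the gradients. Hence $\langle\nabla f_i(x),-v(x)\rangle\ge\|v(x)\|^2$, with equality if $\lambda_i>0$. We write $v^k=v(x^k)$.

**Algorithm 2.1** (MNMG [5], with unit initial trial step). Choose $\sigma,\delta,\varepsilon\in(0,1)$, an integer $N\ge1$ and a point $x^0$. Set $C^0=f(x^0)$ and $q_0=1$. While $v^k\ne0$, repeat the following steps.

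*Step 1.* Choose $\gamma_k>0$. With $N_k=\min\{N,k\}$, set
$$d^k=\gamma_kv^k+\sum_{j=1}^{N_k}\frac{\|v^k\|^2}{N_k\omega_{kj}}d^{k-j},\qquad \omega_{kj}>\frac{\phi(x^k,d^{k-j})+J(x^k)\|d^{k-j}\|}{\gamma_k}.\tag{2.1}$$

*Step 2.* Set $x^{k+1}=x^k+\rho_kd^k$, where $\rho_k$ is the largest $\rho\in\{1,\varepsilon,\varepsilon^2,\dots\}$ with
$$f(x^k+\rho d^k)\preceq C^k+\sigma\rho\,\phi(x^k,d^k)e.\tag{2.2}$$

*Step 3.* Set $q_{k+1}=\delta q_k+1$ and $C^{k+1}=(\delta q_kC^k+f(x^{k+1}))/q_{k+1}$.

For $k\ge1$, let $s=x^k-x^{k-1}$ and $y=v^{k-1}-v^k$. When $\langle s,y\rangle>0$, the short and long BB quotients are
$$\gamma_k^S=\frac{\langle s,y\rangle}{\|y\|^2},\qquad \gamma_k^L=\frac{\|s\|^2}{\langle s,y\rangle}.$$
We call a run *spectral* if $\gamma_k\in[\gamma_k^S,\gamma_k^L]$ whenever $\langle s,y\rangle>0$. Rule (1.1) is spectral. In [5], $\gamma_k$ is reset to $1$ when (1.1) is below $10^{-10}$, and we do the same when it is undefined. Neither case occurs in the runs of rule (1.1) constructed below.

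We have $\phi(x^k,d^k)<0$ by [3, Lemma 3.1]. Thus $C^{k+1}\preceq C^k$, and the *slack* $D^k=C^k-f(x^k)$ is nonnegative. Since $1\le q_k\le1/(1-\delta)$, Step 3 gives
$$D^{k+1}=\beta_k\big(D^k+f(x^k)-f(x^{k+1})\big),\qquad \beta:=\frac{\delta}{1+\delta}\le\beta_k\le\delta .\tag{2.3}$$

**Remark 2.1.** Two rescalings map runs to runs, after the $\omega_{kj}$ are rescaled accordingly. Replacing $f$ by $cf$ divides the $\gamma_k$ by $c$ and keeps the iterates. Replacing $f$ by $f(c\,\cdot)/c^2$ divides the iterates by $c$ and keeps the $\gamma_k$. Both preserve the quotient rule (1.1) and spectrality.

## 3. A THREE-STEP CYCLE OF THE MNMG

Split $\mathbb R^n=\mathbb R\times\mathbb R^{n-1}$ and let $e_1=(1,0)$. Fix $h\in\mathbb R^{n-1}$ with $\|h\|=T>1$, and put
$$H=\begin{pmatrix}T^2&h^\top\\ h&I\end{pmatrix},\qquad \nu=(1,-h),\qquad \Pi(p,u)=(\max\{p,0\},u).$$
The kernel of $H$ is spanned by $\nu$. Its largest eigenvalue is $\|\nu\|^2=1+T^2$, and any remaining eigenvalues equal $1$.

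**Assumption 3.1.** The function $f$ is $C^2$ on an open convex set $\Omega$. On $\Omega$, for all $i\ge2$, we have $\nabla f_i\neq0$ and
$$\|\nabla^2f_1-H\|\le\vartheta,\quad \|\nabla^2f_i\|\le L,\quad \Big\|\frac{\nabla f_i}{\|\nabla f_i\|}-e_1\Big\|\le\vartheta,\quad \|\nabla f_1\|\le\vartheta\|\nabla f_i\| .$$

This assumption is in force throughout the section. Constants in $O(\cdot)$ depend only on $T,L,\sigma,\delta,\varepsilon$, and $\vartheta$ is sufficiently small in terms of these. We write $X\approx Y$ for $X=Y+O(\sqrt\vartheta)$, and $X\asymp Y$ if $X/Y$ lies between two positive constants. Let $g^k=\nabla f_1(x^k)=(p_k,u_k)$.

**Proposition 3.1.** *If $x^k\in\Omega$, then both $v^k$ and $d^k/\gamma_k$ equal $-\Pi g^k+O(\vartheta)\|g^k\|$.*

*Proof.* Write $g=g^k$, $g_i=\nabla f_i(x^k)$, $w=-v^k=\sum_i\lambda_ig_i$ and $\Lambda=\sum_{i\ge2}\lambda_i\|g_i\|$. Then $\|w\|\le\|g\|$ and $\|w-\lambda_1g-\Lambda e_1\|\le\vartheta\Lambda$. Hence $\Lambda\le4\|g\|$ and $1-\lambda_1\le4\vartheta$, so
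$$w=g+\Lambda e_1+O(\vartheta)\|g\|.$$
If $\Lambda=0$, then $w=g$, and $\langle g_2,w\rangle\ge0$ gives $p_k\ge-\vartheta\|g\|$. If $\Lambda>0$, then $\langle g_i,w\rangle=\|w\|^2$ for some $i\ge2$. This gives $\langle w,e_1\rangle=O(\vartheta)\|g\|$, and hence $p_k\le O(\vartheta)\|g\|$. In both cases $w=\Pi g+O(\vartheta)\|g\|$.

For every $d$ we have $\phi(x^k,d)\ge\langle w,d\rangle\ge-\|g\|\|d\|$. So the sum in (2.1) has norm at most $\gamma_k\|g\|^2/(J(x^k)-\|g\|)\le2\vartheta\gamma_k\|g\|$. □

We call $k$ a *base index* if $p_k>0$ and $\|u_k\|\le\sqrt\vartheta\,p_k$. We shall also need the inclusion
$$B\big(x^k,(3+2T)p_k\big)\subset\Omega.\tag{3.1}$$
The next result describes the three steps that follow a base index. By Remark 2.1, it is enough to state it for $p_k=1$.

**Proposition 3.2.** *Let $\sigma<1/2$. Let $k$ be a base index of a spectral run, with $p_k=1$ and (3.1).*

(i) *A trial step with $t=\rho\gamma_k\in[T^{-2},2]$ satisfies (2.2) if $\frac12T^2t^2-(1-\sigma)t+O(\sqrt\vartheta)\le D_1^k$, and only if $\frac12T^2t^2-t\le D_1^k+O(\sqrt\vartheta)$.*

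(ii) *If $t=\rho_k\gamma_k\in[T^{-2},2]$, then $\gamma_{k+1}^S\approx t/(1+T^2t^2)$ and $\gamma_{k+1}^L\approx t$.*

(iii) *Suppose also that $r:=Tt(1-\gamma_{k+1})$ satisfies $Tr\ge1+\vartheta^{1/4}$. Then $\rho_{k+1}=\rho_{k+2}=1$, these two steps decrease $f_1$, and $k+3$ is a base index. Moreover, $\|v^k\|,\|v^{k+1}\|,\|v^{k+2}\|\asymp1$ and*
$$x^{k+3}-x^k\approx-t\nu,\qquad p_{k+3}\approx1,\qquad \gamma^S_{k+3}\approx\frac{r^2}{1+r^2},\qquad \gamma^L_{k+3}\approx1,$$
$$f_1(x^k)-f_1(x^{k+3})\approx t,\qquad f_1(x^{k+2})-f_1(x^{k+3})\approx r^2/2 .$$

*Proof.* By (3.1), all points considered below lie in $\Omega$. A bounded step $s$ from a point with gradient $g=\nabla f_1$ changes $\nabla f_1$ by $Hs+O(\vartheta)$ and $f_1$ by $\langle g,s\rangle+\frac12\langle s,Hs\rangle+O(\vartheta)$. In (2.2) we use $\langle g^j,d^j\rangle\le\phi(x^j,d^j)<0$.

(i) By Proposition 3.1, $\rho d^k\approx-te_1$. The change of $f_1$ is therefore $\approx\frac12T^2t^2-t$, and $\rho\langle g^k,d^k\rangle\approx-t$. For $i\ge2$ we have $\|\nabla f_i(x^k)\|\ge1/\vartheta$. So $f_i$ decreases by at least $1/(2T^2\vartheta)$ and passes its test. This proves (i).

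(ii) We have $g^{k+1}\approx(1-T^2t,-th)$, so $v^{k+1}\approx(0,th)$. The quotients follow from $s\approx(-t,0)$ and $y\approx(-1,-th)$.

(iii) For $i\ge2$, (2.3) gives $D_i^{k+1}\ge\beta/(2T^2\vartheta)$. A bounded step along a descent direction increases $f_i$ by at most $O(1)$. By (2.3), these objectives pass their tests in the next two steps, so only $f_1$ has to be checked.

Put $\gamma=\gamma_{k+1}$. It is less than $1$ since $r>0$, and it is bounded away from $0$ by (ii). The step $d^{k+1}\approx(0,\gamma th)$ decreases $f_1$ by $\approx\gamma T^2t^2(1-\gamma/2)$, while $\langle g^{k+1},d^{k+1}\rangle\approx-\gamma T^2t^2$. It is accepted because $\sigma<1/2$, and
$$g^{k+2}\approx(1-Tr,\,-rh/T).$$

Since $T^2t\ge Tr\ge1+\vartheta^{1/4}$, both $p_{k+1}$ and $p_{k+2}$ are negative. Proposition 3.1 now gives the sharper estimates
$$d^{k+1}=-\gamma(0,u_{k+1})+O(\vartheta),\quad u_{k+2}=(1-\gamma)u_{k+1}+O(\vartheta),\quad v^{k+1}-v^{k+2}=d^{k+1}+O(\vartheta).$$
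Both BB quotients at index $k+2$ are therefore $1+O(\vartheta)$, and $d^{k+2}=-(0,u_{k+2})+O(\vartheta)$. This step decreases $f_1$ by $\approx r^2/2$, while $\langle g^{k+2},d^{k+2}\rangle\approx-r^2$. It is accepted, and
$$u_{k+3}=O(\vartheta),\qquad p_{k+3}\approx1.\tag{3.2}$$
Thus $k+3$ is a base index.

The three steps add up to $\approx-t\nu$. Since $H\nu=0$, they decrease $f_1$ by $\approx t$ in total. The last two quotients follow from $s\approx(0,rh/T)$ and $y\approx(1,rh/T)$. □

Estimate (3.2) is the source of the attraction: a deviation of size $\sqrt\vartheta$ returns with size $O(\vartheta)$. We now close the cycle in two settings.

**Setting A.** Rule (1.1) is used, $\sigma\le1/40$, and $T=15/8$. Put
$$(\bar\gamma_0,\dots,\bar\gamma_4)=(0.55,\ 0.57,\ 0.61,\ 0.71,\ 1.01).$$
A base index $k$ is *trapped*, at level $l\in\{0,\dots,4\}$, if $\frac12\le\gamma_k\le\bar\gamma_l$ and, when $l\ge1$, $D_1^k\ge(4/\beta^3)^lp_k^2$. The levels $l\ge1$ are needed only in Section 5.

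**Setting B.** The run is any spectral run, and
$$\sigma<\tfrac12,\qquad \beta\varepsilon^2+2(1-\sigma)\varepsilon>1.\tag{3.3}$$
For the values $\sigma=10^{-4}$ and $\varepsilon=1/2$ used in [5], this holds for all $\delta\in[5\cdot10^{-4},1)$.

Let $\Psi(w)=w^2/2-(1-\sigma)w$. By (3.3), we can fix $a>1$ with $\Psi(a^2)<0$ and $\Psi(a/\varepsilon)<\beta/2$. Next fix $K>0$ with $\delta(K+U)<K$, where $U=1+\sqrt{2K+2}$. Finally, fix $T\ge2$ so large that
$$a':=a(1-2U/T^2)>1,\qquad a'^2/(1+U^2/T^2)>a .$$
With $\Delta_k=T^2D_1^k/p_k^2$, a base index $k$ is *trapped* if
$$a/T^2\le\gamma_k\le2,\qquad \Delta_k\le K,\qquad\text{and either }\ \Delta_k\ge\beta/2\ \text{ or }\ \gamma_k\le a^2/T^2 .$$

**Proposition 3.3.** *In either setting, if $k$ is trapped and (3.1) holds, then Proposition 3.2(iii) applies after rescaling, and $k+3$ is trapped. In Setting A, we also have $\rho_k=1$, and level $l$ is followed by level $\max\{l-1,0\}$.*

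*Proof.* We may take $p_k=1$.

*Setting A.* Let $t=\gamma_k$. If $l=0$, then $T^2t/2<0.967$ and $1-\sigma\ge0.975$. If $l\ge1$, then $\frac12T^2t^2-(1-\sigma)t<0.9$ and $D_1^k\ge2$. In both cases $\rho_k=1$ by Proposition 3.2(i).

By Proposition 3.2(ii), $\gamma_{k+1}\approx\Gamma(t):=t/\sqrt{1+T^2t^2}$. Hence $r\approx r(t):=Tt(1-\Gamma(t))$. For $t\ge1/2$,
$$\frac{r'(t)}T=1-\Gamma(t)\Big(1+\frac1{1+T^2t^2}\Big)>1-\frac8{15}\cdot1.54>0 .$$
So $Tr(t)\ge Tr(1/2)>1.11$, and Proposition 3.2(iii) applies. It gives
$$\gamma_{k+3}\approx G(t):=r(t)\big/\sqrt{1+r(t)^2}.$$
The function $G$ is increasing for $t\ge1/2$. Its values, rounded to four decimals, are as follows.

| $t$ | 0.50 | 0.55 | 0.57 | 0.61 | 0.71 | 1.01 |
|---|---|---|---|---|---|---|
| $G(t)$ | 0.5117 | 0.5369 | 0.5465 | 0.5649 | 0.6069 | 0.7073 |

Therefore $\frac12\le\gamma_{k+3}\le\bar\gamma_{\max\{l-1,0\}}$. The first step increases $f_1$ by less than $1$, and the other two decrease it. For $l\ge1$, (2.3) thus gives
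$$D_1^{k+3}\ge\beta^3(D_1^k-1)\ge(\beta^3/4)D_1^k\,p_{k+3}^2,$$
as required.

*Setting B.* Put $w=T^2\rho_k\gamma_k$. We claim that $w\ge a$. If $\gamma_k\le a^2/T^2$, the first trial passes by Proposition 3.2(i), because $\Psi<0$ on $[a,a^2]$. Otherwise $\Delta_k\ge\beta/2$. By convexity, $\Psi<\beta/2$ on $[0,a/\varepsilon]$, so every trial with $T^2\rho\gamma_k\in[a,a/\varepsilon]$ passes. Backtracking cannot jump over this interval, which proves the claim.

Proposition 3.2(i) also gives $w^2/2-w\le K+1/2$, so $w\le U$. By Proposition 3.2(ii), $\gamma_{k+1}\le2U/T^2$. Hence $a'\le Tr\le U$, and Proposition 3.2(iii) applies. It yields $\gamma_{k+3}\le2$ and
$$T^2\gamma_{k+3}\ge\frac{a'^2}{1+U^2/T^2}-O(\sqrt\vartheta)>a .$$
Finally, (2.3) and $C^{k+2}\preceq C^k$ give
$$\beta\big(f_1(x^{k+2})-f_1(x^{k+3})\big)\le D_1^{k+3}\le\delta\big(D_1^k+f_1(x^k)-f_1(x^{k+3})\big).$$
Up to $O(\sqrt\vartheta)$, this places $\Delta_{k+3}$ between $\beta a'^2/2$ and $\delta(K+U)$. So $\beta/2<\Delta_{k+3}<K$. □

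## 4. CONVERGENCE RATE ANALYSIS

We first compute the rate of a trapped run.

**Proposition 4.1.** *Let $f_1$ be a quadratic with positive definite Hessian $Q$, minimizer $x^*$ and condition number $\kappa$. In Setting A or B, suppose that $k_0$ is trapped and that Assumption 3.1 holds on $\Omega=B(x^*,3\|\nu\|\|x^{k_0}-x^*\|)$. Then $x^k\to x^*$, and there are positive constants $c,C,c_1,c_2$ such that*
$$c\exp(-c_1k/\kappa)\le\frac{\|v^{k_0+k}\|}{\|v^{k_0}\|}\le C\exp(-c_2k/\kappa),\qquad k\ge0.\tag{4.1}$$
*In Setting A, one can take $c_1=4$ and $c_2=3$, and $\rho_k=1$ for all $k\ge k_0$.*

*Proof.* The smallest eigenvalue $\lambda\le\vartheta$ of $Q$ has a unit eigenvector $\xi=\nu/\|\nu\|+O(\vartheta)$, and $\lambda\kappa=\|\nu\|^2+O(\vartheta)$. Put
$$z_k=\langle g^k,\xi\rangle=\lambda\langle x^k-x^*,\xi\rangle.$$
At a base index, $z_k/p_k\approx1/\|\nu\|$.

Suppose that $k$ is trapped and $z_k\le z_{k_0}$. Then
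$$\|x^k-x^*\|\le\|g^k\|/\lambda\le2\|\nu\|\|x^{k_0}-x^*\|,\qquad p_k=O(\vartheta)\|x^{k_0}-x^*\|,$$
so (3.1) holds. By Propositions 3.2 and 3.3, $k+3$ is trapped and, with $t=\rho_k\gamma_k$,
$$z_{k+3}=z_k+\lambda\langle x^{k+3}-x^k,\xi\rangle=z_k\Big(1-\frac{t\|\nu\|^4+O(\sqrt\vartheta)}{\kappa}\Big).$$
In particular $z_{k+3}<z_k$, so the argument repeats indefinitely. Since $t\in[T^{-2},2]$ and $\|v^k\|,\|v^{k+1}\|,\|v^{k+2}\|\asymp z_k$, we obtain (4.1) and $x^k\to x^*$.

In Setting A, after at most four cycles we have $t\in[0.5,0.55]$. Then $10.1<t\|\nu\|^4<11.3$, and $z_{k+3}/z_k$ lies between $\exp(-12/\kappa)$ and $\exp(-9/\kappa)$. □

**Theorem 4.1.** *Let $n,m\ge2$, $\gamma_0=1$ and $\sigma,\delta,\varepsilon\in(0,1)$. Consider either*

(A) *all runs of the MNMG with rule (1.1), where $\sigma\le1/40$; or*

(B) *all spectral runs of the MNMG, where (3.3) holds.*

*There is an open set $\mathcal P$ of $m$-tuples of strongly convex quadratics on $\mathbb R^n$ with the following properties.*

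(i) *The ratio $\kappa$ of the largest to the smallest eigenvalue among all $m$ Hessians takes every sufficiently large value on $\mathcal P$.*

(ii) *Every $f\in\mathcal P$ has a nonempty open set of initial points from which all these runs satisfy*
$$c\exp(-c_1k/\kappa)\le\|v^k\|/\|v^0\|\le C\exp(-c_2k/\kappa),\qquad k\ge0 .$$
*This holds for every $N$ and all $\omega_{kj}$ allowed by (2.1). The positive constants depend only on $\sigma,\delta,\varepsilon$.*

(iii) *In case (A), $c_1=4$, $c_2=3$, and every unit step is accepted.*

*Proof.* By Remark 2.1, we may take $\gamma_0=1/2$ in case (A) and $\gamma_0=a/T^2$ in case (B). Take $L=2$ and fix a small $\vartheta$. Let $\mathcal P$ consist of the tuples with $\|\nabla^2f_1-H\|<\vartheta$ such that, for $i\ge2$ and $x^*=\arg\min f_1$,
$$\|\nabla^2f_i-I\|<\tfrac12,\qquad \nabla f_i(x^*)\ne0,\qquad \Big\|\frac{\nabla f_i(x^*)}{\|\nabla f_i(x^*)\|}-e_1\Big\|<\vartheta .$$
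This set is open, and on it $\kappa$ is the condition number of $\nabla^2f_1$. The choices $\nabla^2f_1=H+\lambda I$ with $0<\lambda<\vartheta$ give (i).

For $f\in\mathcal P$, Assumption 3.1 holds on a ball around $x^*$. The points $x^0$ with $\|u_0\|<\sqrt\vartheta\,p_0$ form a nonempty open cone with vertex $x^*$, and for them the index $0$ is trapped. Proposition 4.1 applies to all points of this cone that are close enough to $x^*$. □

Without strong convexity, the same cycle makes the convergence sublinear.

**Theorem 4.2.** *In either case of Theorem 4.1 and for every integer $j\ge2$, there are two convex coercive polynomials on $\mathbb R^2$ and a nonempty open set of initial points from which*
$$\|v^k\|\asymp k^{-1-1/(2j-2)},\qquad k\ge1,$$
*with constants that may also depend on $j$ and $x^0$.*

*Proof.* Normalize $\gamma_0$ as before. With $\xi=\nu/\|\nu\|$, take
$$f_1(x)=\tfrac12\langle x,Hx\rangle+\tfrac1{2j}\langle x,\xi\rangle^{2j},\qquad f_2(x)=\tfrac12\|x+e_1\|^2 .$$
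Assumption 3.1 holds near $0$. Since $\nabla f_1$ is a homeomorphism fixing $0$, the small points $x^0$ with $\|u_0\|<\sqrt\vartheta\,p_0$ form a nonempty open set.

Put $\zeta_k=\langle x^k,\xi\rangle$. At a base index, $\zeta_k^{2j-1}=\langle g^k,\xi\rangle\asymp p_k$ and $\|x^k\|\le\zeta_k+\|g^k\|$. So (3.1) holds while $\zeta_k$ is small. By Propositions 3.2 and 3.3 and induction, every $k$ divisible by $3$ is trapped and satisfies $\zeta_k-\zeta_{k+3}\asymp\zeta_k^{2j-1}$. Hence $\zeta_{k+3}^{2-2j}-\zeta_k^{2-2j}\asymp1$, and so $\zeta_k\asymp k^{-1/(2j-2)}$. Throughout each cycle, $\|v\|\asymp\zeta_k^{2j-1}$. □

## 5. THE RANDOM LEAST SQUARES TEST PROBLEM

We now consider the first test problem of [5],
$$f_1(x)=\|Ax-b\|^2,\qquad f_2(x)=\|x\|^2,\qquad x\in\mathbb R^2 .$$
We use the parameters of [5]: $\sigma=10^{-4}$, $\varepsilon=1/2$, $N=5$, $\gamma_0=1$, rule (1.1), and
$$\omega_{kj}=\big(\phi(x^k,d^{k-j})+J(x^k)\|d^{k-j}\|+1\big)/\gamma_k.\tag{5.1}$$
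The value of $\delta\in(0,1)$ is arbitrary. Let $A_0$ be the $2\times2$ matrix with all entries $0.4$, and let $\bar x=(0.23,0.07)$. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

**Theorem 5.1.** *There are constants $\vartheta,c>0$ and $M\ge1$, depending only on $\delta$, with the following property. Let $A$ be invertible with $\|A-A_0\|<\vartheta$, and let $x^*=A^{-1}b$ satisfy $\|x^*-\bar x\|<\vartheta$. Let $\kappa$ be the condition number of $A^\top A$. Suppose that $x^0-x^*$ has length $R\in(0,\vartheta]$ and polar angle in $[-44^\circ,16^\circ]$, and that for some $j\ge2$*
$$\vartheta^{-1}(MR)^{F_{j+1}}\le R/\kappa\le\vartheta(R/M)^{F_j}.\tag{5.2}$$
*Then every unit step is accepted, and $\|v^k\|\ge c(R/\kappa)\exp(-4k/\kappa)$ for all $k\ge0$.*

*Proof.* We show that the index $j+1$ is trapped in Setting A.

*Normalization.* Use the orthonormal basis $e_1=(23,7)/(17\sqrt2)$, $e_2=(-7,23)/(17\sqrt2)$, and let $h=T=15/8$. Multiply $f$ by $c_0=\|\nu\|^2/1.28$, so that $\gamma_0=1/c_0$. The Hessian of $f_1$ becomes $Q=H+O(\vartheta)$. Assumption 3.1 holds within distance $O(R)$ of $x^*$, with a constant multiple of $\vartheta$ in place of $\vartheta$. In the new coordinates,
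$$x^0-x^*=\frac R{\|\nu\|}\big(\sin\psi\,(T,1)+\cos\psi\,\nu\big),\qquad 1^\circ\le\psi\le61^\circ .$$

*The first two steps.* In this paragraph, vector identities hold up to $O(\vartheta R)$. We have $g^0=w(T,1)$ with $w=\|\nu\|R\sin\psi\asymp R$. The unit step is accepted: it multiplies $f_1$ by $0.28^2+O(\vartheta)$ and decreases $f_2$ by an amount $\asymp R$. It gives $g^1=-0.28g^0$ and
$$\langle x^1-x^*,e_1\rangle=R(\cos\psi-0.525\sin\psi)/\|\nu\|+O(\vartheta R)\asymp R.\tag{5.3}$$
Since $v^0-v^1=-w(T,1.28)$, we get $\gamma_1\in(1/4,1/3)$. The next unit step is accepted, as checked below, and gives $g^2=(1-\gamma_1)g^1$.

*A moving frame.* Let $\mathbf n_k$ be the unit vector along $\nabla f_2(x^k)-g^k$, and let $\tau_k$ be its rotation by $90^\circ$. This frame equals $(e_1,e_2)+O(\vartheta)$. Put
$$P_k=\langle g^k,\mathbf n_k\rangle,\qquad V_k=\langle g^k,\tau_k\rangle,\qquad E_k=\langle\tau_k,Q\tau_k\rangle,\qquad \ell_k=\gamma_k|V_k| .$$
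If $P_k<0$, the least-norm point of the segment joining the gradients is interior, and $v^k=-V_k\tau_k$ exactly. With $\lambda\asymp1/\kappa$ and $\xi$ as in Proposition 4.1,
$$(1+O(\vartheta))P_k-(T+O(\vartheta))V_k=\|\nu\|\lambda\langle x^k-x^*,\xi\rangle=O(R/\kappa).\tag{5.4}$$
Thus $V_k\le-R/(\vartheta\kappa)$ implies $P_k<0$ and $\|g^k\|=O(|V_k|)$.

*The secant phase.* We know that $V_1<V_2<0$ and $|V_1|\asymp|V_2|\asymp R$. We prove by induction that, for $1\le k\le j-1$,
$$\gamma_{k+1}=1+O(\vartheta),\qquad -V_{k+2}\asymp V_kV_{k+1}.\tag{5.5}$$
Let $M_0\ge1$ bound all the ratios in these $\asymp$ estimates and their reciprocals, and put $M=M_0^2$. Then (5.5) implies
$$(R/M)^{F_k}\le-V_k\le(MR)^{F_k}\tag{5.6}$$
as far as the induction has reached. By (5.2), $V_k\le-R/(\vartheta\kappa)$ for the indices $k\le j$ reached. Also $\ell_{k+1}=O(R)\ell_k$ for $k\ge2$, so the iterates stay within $O(R)$ of $x^*$.

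The unit steps with $1\le k\le j$ are accepted. Indeed, $f_1$ decreases by $\gamma_kV_k^2(1-\gamma_k/2+O(\vartheta))$, which passes its test. For $f_2$, a slack of order $\ell_k^2$ suffices, and $D_2^{k+1}\ge\beta(D_2^k-O(\ell_k^2))$. This slack is available because $D_2^1\asymp R$, whereas $\sum_k\beta^{-k}\ell_k^2=O(R^2)$.

By (5.1), the sum in (2.1) has norm at most $\gamma_k\|v^k\|^2\max_{i<k}\|d^i\|$. Hence
$$x^{k+1}-x^k=\ell_k\tau_k+O(\vartheta\ell_k^2).$$
The Hessian of $f_2-f_1$ is $2c_0I-Q$. Differentiating the frame therefore gives
$$\tau_{k+1}-\tau_k=-\chi\ell_k\mathbf n_{k+1}+O(\vartheta\ell_k),\qquad \chi=\frac{2c_0-1}{2c_0\|\bar x\|}>0 .$$
Write $V_{k+1}=\langle g^{k+1},\tau_k\rangle+\langle g^{k+1},\tau_{k+1}-\tau_k\rangle$ and use $\|g^{k+1}\|=O(\ell_k)$. We obtain
$$V_{k+1}-V_k=\ell_k\big(E_k-\chi P_{k+1}+O(\vartheta\ell_k)\big),\qquad E_{k+1}=E_k-2T\chi\ell_k+O(\vartheta\ell_k).\tag{5.7}$$

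Let $k\le j-1$, so that $P_{k+1}<0$. Then
$$\|v^{k+1}-v^k\|^2=(V_{k+1}-V_k)^2+V_kV_{k+1}\|\tau_{k+1}-\tau_k\|^2=(V_{k+1}-V_k)^2+O(\ell_k^4).$$
Rule (1.1) and (5.7) give
$$1/\gamma_{k+1}-E_{k+1}=\chi\big(2T\ell_k+|P_{k+1}|\big)+O(\vartheta\ell_k)\asymp\ell_k .$$
In particular $\gamma_{k+1}=1+O(\vartheta)$. Applying (5.7) at index $k+1$, with $V_{k+1}=-\ell_{k+1}/\gamma_{k+1}$, we find
$$-V_{k+2}=\ell_{k+1}\big(1/\gamma_{k+1}-E_{k+1}+\chi P_{k+2}+O(\vartheta\ell_k)\big).$$
Since $P_{k+2}=O(\ell_k)$, this first gives $V_{k+2}=O(\vartheta\ell_k)$. Then (5.4) improves the bound on $P_{k+2}$ to $O(\vartheta\ell_k)$. Hence $-V_{k+2}\asymp\ell_k\ell_{k+1}$, with constants independent of $k$. This proves (5.5), and so (5.6) holds for $1\le k\le j+1$.

*Entry into the cycle.* By (5.2) and (5.6), $|V_{j+1}|\le\vartheta R/\kappa$. So $\|g^{j+1}\|=O(R/\kappa)$ by (5.4), and $H(x^{j+1}-x^*)=O(\vartheta R)$. The steps $1,\dots,j$ change the first coordinate by $O(\vartheta R)$. With (5.3), this shows that $\langle x^{j+1}-x^*,\xi\rangle\asymp R$. Now (5.4) gives $P_{j+1}\asymp R/\kappa$ and $g^{j+1}=P_{j+1}(e_1+O(\vartheta))$. Thus $j+1$ is a base index.

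Moreover $\|v^{j+1}\|=O(\vartheta)\|v^j\|$, so $\gamma_{j+1}=\gamma_j(1+O(\vartheta))=1+O(\vartheta)$. By (2.3), $D_1^{j+1}\ge\beta V_j^2/3$, which is at least a constant multiple of $\vartheta^{-2}p_{j+1}^2$. Hence $j+1$ is trapped at level $4$.

Proposition 4.1 gives the assertions for $k\ge j+1$. For $k\le j$, the lower bound follows from $\|v^0\|\asymp R$ and $|V_k|\ge R/(\vartheta\kappa)$. □

**Remark 5.1.** For $j=2$, condition (5.2) reads $\kappa\ge M/\vartheta$ and $R\le\vartheta/(M^2\kappa)$. For such problems, at least one sixth of every sufficiently small disc around $x^*$ therefore consists of slow initial points. Larger values of $j$ allow $R$ to stay fixed while $\kappa$ grows, and the next theorem uses this.

The entries of $A$ and $b$ are drawn uniformly from $(0,1)$ in [5]. The distribution of $x^0$ is not specified there, and we take it to be uniform as well.

**Theorem 5.2.** *Let the entries of $A$, $b$ and $x^0$ be independent and uniform on $(0,1)$. For the MNMG with the parameters above, let $\mathcal N(\eta)=\inf\{k:\|v^k\|\le\eta\}$. There is $c'>0$, depending only on $\delta$, such that*
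$$\mathbb E\,\mathcal N(\eta)\ge c'\log^2(1/\eta)$$
*for all sufficiently small $\eta>0$.*

*Proof.* Fix $\vartheta$ and $M$ as in Theorem 5.1. Fix $R_0\le\vartheta$ so small that $MR_0\le R_0^{0.95}$ and $R_0/(2M)\ge R_0^{1.05}$. Constants below may depend on these numbers. We have $F_{j+1}\ge1.6F_j$ for $j\ge4$. For all large $j$, condition (5.2) therefore holds whenever
$$R_0/2\le R\le R_0,\qquad R_0^{1.5F_j}\le1/\kappa\le R_0^{1.1F_j}.\tag{5.8}$$
Take the largest $j$ with $R_0^{1.5F_j}\ge\sqrt\eta$. Then $F_j\asymp\log(1/\eta)$.

Near $A_0$ we have $1/\kappa\asymp(\det A)^2$. So there are $\Omega(\log(1/\eta))$ dyadic numbers $s$ for which $s\le\det A<2s$ implies the second condition in (5.8). For each such $s$, let $\mathcal E_s$ be the event that

- $\|A-A_0\|<\vartheta$ and $s\le\det A<2s$;
- $b$ lies in the image of $B(\bar x,\vartheta)$ under $A$;
- $x^0-A^{-1}b$ has length in $[R_0/2,R_0]$ and polar angle in $[-44^\circ,16^\circ]$.

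The first condition has probability $\Omega(s)$, because the determinant vanishes at $A_0$ and has nonzero gradient there. Given $A$, the second has probability $\pi\vartheta^2\det A$. Given $A$ and $b$, the third has a fixed positive probability. Hence $\mathbb P(\mathcal E_s)=\Omega(s^2)$.

On $\mathcal E_s$, Theorem 5.1 and $1/\kappa\ge\sqrt\eta$ give
$$\mathcal N(\eta)\ge\frac\kappa4\log\frac{cR}{\kappa\eta}=\Omega\big(s^{-2}\log(1/\eta)\big).$$
The events $\mathcal E_s$ are disjoint, and each contributes $\Omega(\log(1/\eta))$ to the expectation. Summing over $s$ completes the proof. □

## 6. CONCLUSION

A second objective can hold the spectral scaling of the MNMG in an attracting three-step cycle. Under the parameter conditions of Theorem 4.1, no convergence theorem for strongly convex problems can improve on the order $\kappa\log(1/\eta)$ of steepest descent. This remains true for quadratics in two variables, and after discarding any null set of problems and initial points. The cycle also rules out an $O(\log(1/\eta))$ bound on the expected iteration count for the random test problem of [5] with a uniform initial point.

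These results are asymptotic, and we have not computed the threshold $\vartheta$, so they do not conflict with the finite experiments in [5]. They concern scalings between the two BB quotients, not arbitrary $\gamma_k$. It remains open whether $\log^2(1/\eta)$ is the exact order in Theorem 5.2.
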